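\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{assm}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{lema}{Lemma}
\newtheorem{prope}{Proposition}
\newtheorem{thme}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par{\it Proof.}}{\hfill$\square$\par}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\begin{document}

\title{Minimal Settling Time of Delay-Robust Linear Time-Invariant Control of $2\times2$ Hyperbolic PDE-ODE Systems with Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast a $2\times2$ hyperbolic PDE-ODE system with an input delay can be brought exactly to rest by linear time-invariant (LTI) feedback, if the loop must stay exponentially stable when the delay differs slightly from its design value $\hat D$. The plant has known constant coefficients, a controllable ODE, a round-trip time $\tau$, and a round-trip gain $0<\rho<1$. Settling is required after every initial plant state and every boundary disturbance of finite duration. For feedback from the plant, the infimal settling time is $\max\{\hat D+\tau,\kappa\tau\}$. The integer $\kappa$ depends only on $\rho$ and $\lceil\hat D/\tau\rceil$, through a Toeplitz matrix inequality. When $\hat D\le\tau$, it is the least $k$ with $\rho<\cos(\pi/(k+2))$. The gain $1/2$, which has been regarded as the limit of delay-robust finite-time stabilization, is thus the first of a sequence of thresholds tending to one. Sensors on the actuator state, whose errors must be rejected in the same time, bring no improvement when $\hat D\le\tau$. For any fixed delay, they gain less than a factor of two as $\rho\to1$. For an unknown delay with known bounds and a measured actuator state, a least-squares identifier followed by the proposed feedback approaches the settling time $\max\{D+\tau,\kappa\tau\}$ of the true delay $D$ and tolerates a small identification error.
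\end{abstract}

\section{Introduction}
\subsection{Finite-time boundary control and delay robustness}
Two counter-propagating transport PDEs can be driven to zero in one round trip by backstepping \cite{CVKB}, and the transformation extends to PDE-ODE systems \cite{DiMeglio}. The minimal-time law cancels the reflection at the actuated boundary. This exposes it to the destabilizing effect of small delays \cite{Datko,LRW}.

Auriol et al. \cite{Auriol} quantified this effect in terms of the round-trip gain $\rho$. For $\rho>1$, delay-robust stabilization is impossible. For $\rho<1/2$, the minimal-time law is delay-robust. For $1/2<\rho<1$, they proved that this law has no delay margin, and concluded that finite-time convergence has to be given up. Designs for this range cancel only part of the reflection \cite{Auriol,AuriolODE} or filter the input \cite{Filter,Michiels}, and they achieve exponential convergence. However, the negative result of \cite{Auriol} concerns one control law. It leaves open what a dynamic controller can do in several round trips.

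\subsection{Delay-compensated and delay-adaptive control}
Long known input delays can be compensated by writing the actuator as a transport PDE \cite{Krstic}. Recent designs for hyperbolic plants obtain finite-time convergence at the nominal parameters \cite{Zhang,Zhong}. For unknown delays, a Lyapunov-based update law is given in \cite{WQK} for a scalar hyperbolic plant.

Wang and Diagne \cite{WD} treat the $2\times2$ PDE-ODE system studied here. They apply a batch least-squares identifier \cite{KKK} to the measured actuator state and then run a fixed delay compensator. Their target system keeps the reflection, their assumptions imply $\rho\le1/\sqrt2$, and the regulation is exponential. Identification is exact in theory, while a small error remains in their simulation.

This suggests the question answered here. Once the delay has been identified in finite time, can the fixed compensator also bring the state to rest in finite time, without being destabilized by the residual error? If so, what is the shortest such time?

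\subsection{Contributions}
Table \ref{tab:com} compares the result with the closest designs. Throughout, the ODE is controllable, $0<\rho<1$, and the constant input delay is the only uncertain parameter.
\begin{itemize}
\item We find the infimal settling time, in the sense of Definition \ref{def:main}, over all delay-robust LTI controllers that measure the plant. It is finite for every $\rho<1$ and every delay. It does not depend on the ODE or on the off-diagonal in-domain couplings. For $\hat D\le\tau$, the number of round trips changes at the gains $1/2$, $1/\sqrt2$, $(1+\sqrt5)/4$, $\sqrt3/2,\ldots$
\item We extend the lower bound to controllers with finitely many point or distributed sensors on the actuator state, whose errors count as disturbances. The extended bound is exact for $\hat D\le\tau$. For longer delays, it is exact within a factor of two as $\rho\to1$.
\item With a short probing pulse and one Fourier mode of the identifier of \cite{WD}, we obtain finite-time delay-adaptive regulation for all $\rho<1$. The settling time is arbitrarily close to the known-delay optimum for feedback from the plant, and stability survives a small identification error.
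\end{itemize}

Several tools are borrowed. Reductions of hyperbolic systems to scalar delay equations appear in \cite{Auriol,Gehring}, and B\'ezout identities between compactly supported distributions appear in \cite{Yamamoto}. The high-frequency bound $1/2$ is familiar from Smith predictors \cite{Palmor}. The number $\cos(\pi/(k+2))$ is Fej\'er's constant \cite{Fejer}, and also the numerical radius of a nilpotent Jordan block \cite{HH}. Fej\'er-type polynomials were used in \cite{Dmitrishin} for a different problem, the delayed feedback control of chaotic maps.

\begin{table}[h]
\centering
\caption{Control of $2\times2$ hyperbolic plants with input delay}\label{tab:com}
\begin{tabular}{|c|c|c|c|}
\hline
 & Gain & Delay & Nominal convergence\\ \hline
\cite{CVKB}, as analyzed in \cite{Auriol} & $\rho<1/2$ & small & finite time\\ \hline
\cite{Auriol,AuriolODE} & $\rho<1$ & small & exponential\\ \hline
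\cite{WD} & $\rho\le1/\sqrt2$ & long, identified exactly & exponential\\ \hline
This paper & $0<\rho<1$ & long, identified up to a small error & finite time\\ \hline
\end{tabular}
\end{table}

\subsection{Organization}
Section \ref{sec:problem} defines the plant, the controllers, and the settling time. Section \ref{sec:design} constructs the nominal controller, and Section \ref{sec:adaptive} makes it delay-adaptive. Section \ref{sec:main} proves the lower bounds and the main theorem. Section \ref{sec:ex} gives examples, and Section \ref{sec:conclusion} concludes.

\subsection{Notation}
\begin{itemize}
\item The norm of $L^2(0,1)$ is $\|\cdot\|$, and $z[t]=z(\cdot,t)$. For a function $\xi$ of time, $\xi[t]$ is the segment $\theta\mapsto\xi(t+\theta)$ on $[-\tau,0]$. Sobolev spaces are written $H^n$.
\item A distribution on $\mathbb R$ whose support is bounded on the left shares its symbol with its Laplace transform. Thus juxtaposition is convolution, $s$ is the time derivative, and $1$ is the Dirac mass. Pointwise products in time carry a dot. Inputs are zero for $t<0$.
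\item The closed right half-plane is $\mathbb C_+$. The letter $c$ denotes positive constants that may change from line to line.
\end{itemize}

\section{Problem Formulation}\label{sec:problem}
Consider the plant of \cite{WD}, with a disturbance $g_0$ added at the actuated boundary:
\begin{align}
\dot X(t)&=AX(t)+Bw(0,t),\label{p1}\\
z_t&=-q_1z_x+d_1z+d_2w,\qquad w_t=q_2w_x+d_3z+d_4w,\\
z(0,t)&=CX(t)-pw(0,t),\qquad w(1,t)=qz(1,t)+c_0u(t),\label{p3}\\
u(t)&=v(1,t)+g_0(t),\qquad v(x,t)=U(t-Dx).
\end{align}
Here $x\in[0,1]$, $X(t)\in\mathbb R^n$ with $n\ge1$, $q_1,q_2>0$, and $c_0\ne0$. The control is $U$, and the actuator state $v$ is initially zero. The initial plant state is arbitrary in $L^2(0,1)^2\times\mathbb R^n$. Solutions are weak solutions, whose point values are $L^2_{\rm loc}$ functions of time. Set
\begin{align}
\Omega(t)&=\|z[t]\|^2+\|w[t]\|^2+\|v[t]\|^2+|X(t)|^2,\\
\tau&=\frac1{q_1}+\frac1{q_2},\qquad \rho=|pq|\,e^{d_1/q_1+d_4/q_2}.
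\end{align}
\begin{assm}\label{a1}
The pair $(A,B)$ is controllable.
\end{assm}
\begin{assm}\label{a2}
The round-trip gain satisfies $0<\rho<1$.
\end{assm}
These assumptions allow the plant to be unstable. The next one is needed only for the adaptive design.
\begin{assm}\label{a3}
The delay lies in a known interval $[\underline D,\overline D]\subset(0,\infty)$.
\end{assm}

An \emph{LTI controller} is causal and starts with empty memory. It may use the whole plant state, including point values. It may also use $N\ge0$ actuator sensors
\begin{align}
y_j(t)=\int v(x,t)\,\nu_j(dx)+g_j(t),\qquad j=1,\ldots,N,\label{sens}
\end{align}
where the $\nu_j$ are finite real measures on $(0,1]$ and the $g_j$ are sensor errors. With $\nu_0$ the unit mass at $x=1$, formula \eqref{sens} for $j=0$ gives $y_0=u$.

When the plant starts at rest, every plant measurement is an LTI function of $u$. The controller then acts as
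\begin{align}
U=-\sum_{j=0}^NK_j(s)\,y_j.\label{lti}
\end{align}
We require well-posedness in the usual sense: each $K_j$ is holomorphic and bounded on some right half-plane. No bound is placed on the order or the memory of the controller. Write $g=(g_0,\ldots,g_N)$.

\begin{defi}\label{def:main}
An LTI controller has \emph{delay-robust settling time} $L$ at $\hat D>0$ if the following two properties hold.
\begin{itemize}
\item[(F)] For $D=\hat D$, every initial plant state, and every $g\in L^2$ vanishing after some $t_0\ge0$, one has $\Omega(t)=0$ for $t\ge t_0+L$.
\item[(R)] There are $\epsilon_0\in(0,\hat D)$ and $\lambda,\Upsilon>0$ such that, whenever $|D-\hat D|\le\epsilon_0$, all solutions satisfy
\begin{align}
\Omega(t)\le\Upsilon\Big(e^{-2\lambda t}\Omega(0)+\int_0^te^{-2\lambda(t-\theta)}|g(\theta)|^2d\theta\Big).\label{iss}
\end{align}
\end{itemize}
The infimum of $L$ over controllers with $N=0$ is $L^*$. The infimum over all controllers and all choices of sensors is $L_v^*$.
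\end{defi}

The disturbances in (F) make finite settling a property of the feedback loop rather than of a precomputed input. Property (F) is automatic if the closed loop reaches zero in time $L$ from all of its states, including those of the actuator and the controller. Our aim is to compute $L^*$ and to compare it with $L_v^*$.

\section{Nominal Delay-Robust Control Design}\label{sec:design}
\subsection{First Step: Reduction to a Scalar Neutral Equation}
Let $\varsigma=-\operatorname{sign}(pq)$ and $\zeta(s)=\varsigma e^{-\tau s}$.

\begin{lema}[Scalar form]\label{l:scalar}
There is an isomorphism $(z[t],w[t],X(t))\mapsto\xi[t]$ from $L^2(0,1)^2\times\mathbb R^n$ onto $H^n(-\tau,0)$ that turns \eqref{p1}--\eqref{p3} into
\begin{align}
\xi^{(n)}(t)-\varsigma\rho\,\xi^{(n)}(t-\tau)-\int_0^\tau\gamma(\theta)\xi^{(n)}(t-\theta)d\theta-\sum_{j=0}^{n-1}\gamma_j\xi^{(j)}(t)=u(t),\label{neutral}
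\end{align}
with $\gamma\in L^2(0,\tau)$ and $\gamma_j\in\mathbb R$. For $\theta\in[0,\tau]$, the value $\xi^{(n)}(t-\theta)$ is a multiple of a point value of $z[t]$ or $w[t]$, plus a bounded functional of the plant state.
\end{lema}
\begin{pf}
Choose a row $\Gamma$ such that $A_{\rm H}=A+B\Gamma$ is Hurwitz. We use the backstepping transformation of \cite[Theorem 4.1]{DiMeglio} in the form given in \cite[Section III-A]{WD}, which applies since $p\ne0$. It is a boundedly invertible map $(z,w,X)\mapsto(\alpha,\beta,X)$. The differences $\alpha-z$ and $\beta-w$ consist of Volterra integrals of $(z,w)$ and multiples of $X$, with bounded kernels. The transformed plant is
\begin{align*}
\dot X&=A_{\rm H}X+B\beta(0,t),\qquad \alpha_t=-q_1\alpha_x+d_1\alpha,\qquad \beta_t=q_2\beta_x+d_4\beta,\\
\alpha(0,t)&=-p\beta(0,t),\qquad \beta(1,t)=q\alpha(1,t)+c_0u(t)+\mathcal F(\alpha[t],\beta[t],X(t)),
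\end{align*}
where $\mathcal F$ is a bounded linear functional. Along the characteristics,
\begin{align*}
\beta(x,t)=c_0e^{d_4(1-x)/q_2}\bar\beta\Big(t-\frac{1-x}{q_2}\Big),\qquad
\alpha(x,t)=-pc_0e^{d_4/q_2+d_1x/q_1}\bar\beta\Big(t-\frac1{q_2}-\frac x{q_1}\Big)
\end{align*}
for a single function $\bar\beta$ on $(-\tau,\infty)$.

Let $a(s)=\det(sI-A_{\rm H})$. By Assumption \ref{a1}, the ODE has a companion form. In these coordinates $X(t)$ is $(\xi,\ldots,\xi^{(n-1)})(t-1/q_2)$, where $\xi$ solves $a(d/dt)\xi=\bar\beta$ on $(-\tau,\infty)$. A function in $H^n(-\tau,0)$ corresponds isomorphically to its image under $a(d/dt)$ together with its Cauchy data at one point. This gives the isomorphism and the last claim.

The boundary condition at $x=1$ says that $\bar\beta(t)-\varsigma\rho\bar\beta(t-\tau)-u(t)$ is a bounded functional of $\xi[t]$. Every such functional has the form of the integral and the sum in \eqref{neutral}.
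\end{pf}

On each interval of length $\tau$, \eqref{neutral} is a Volterra equation of the second kind for $\xi^{(n)}$. It therefore has a unique $H^n_{\rm loc}$ solution for $u\in L^2_{\rm loc}$. Its left-hand side is convolution with a distribution supported in $[0,\tau]$, namely
\begin{align}
\chi(s)=s^n\big(1-\rho\zeta(s)-M(s)\big),\qquad M(s)=\gamma(s)+\sum_{j<n}\gamma_js^{j-n}.\label{chi}
\end{align}
In the time domain, $M$ is a causal $L^2_{\rm loc}$ function.

\subsection{Second Step: Distributing the Cancellation over Several Round Trips}
A pulse that enters the plant returns to the actuated boundary after $\tau,2\tau,\ldots$ The first return on which the controller can act has the index
\begin{align}
m=\lceil\hat D/\tau\rceil.
\end{align}
The coefficients of the following polynomial prescribe the action on each return.

\begin{defi}
An integer $k\ge m$ is \emph{feasible} for $(m,\rho)$ if there is a real polynomial $\Theta(\zeta)=\sum_{j=m}^k\Theta_j\zeta^j$ such that
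\begin{align}
\Theta(1/\rho)=1,\qquad \re\Theta(\zeta)<\tfrac12\quad\text{for }|\zeta|=1.\label{feas}
\end{align}
The least feasible integer is $\kappa(m,\rho)$.
\end{defi}

\begin{prope}[Feasibility thresholds]\label{prop}
Let $0<\rho<1$ and $k\ge m\ge1$.
\begin{enumerate}
\item The integer $k$ is infeasible if and only if, for some real $\mu_1,\ldots,\mu_{m-1}$, the symmetric Toeplitz matrix with first row
\begin{align}
(2,\mu_1,\ldots,\mu_{m-1},\rho^{-m},\ldots,\rho^{-k})\label{toep}
\end{align}
is positive semidefinite.
\item Let $\ell=\lceil k/m\rceil$. If $k$ is feasible, then
\begin{align}
\rho^k<\cos^\ell\frac{\pi}{\ell+2}.\label{cos}
\end{align}
The converse holds if $m$ divides $k$, and also if $k\le2m$.
\end{enumerate}
\end{prope}
The proof and an explicit polynomial are given in the Appendix. Applying part 2 to the multiples of $m$ gives
\begin{align}
(\ell_*-1)m<\kappa(m,\rho)\le\ell_*m,\qquad \ell_*=\Big\lfloor\frac{\pi}{\arccos(\rho^m)}\Big\rfloor-1.\label{kap}
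\end{align}
In particular, $\kappa(m,\rho)$ is finite. Fix $\Theta$ satisfying \eqref{feas} with $k=\kappa(m,\rho)$, and define
\begin{align}
L_0=L_0(\hat D)=\max\{\hat D+\tau,\ \kappa(m,\rho)\tau\},\qquad T_0(s)=\Theta(\zeta(s)).\label{L0}
\end{align}

\subsection{Third Step: A B\'ezout Identity with Finite Memory}
The couplings and the ODE are handled by a correction that vanishes at high frequency. Fix any $h\in(0,\tau)$.

\begin{lema}[B\'ezout identity]\label{l:bez}
There are a function $Q$ supported in $[0,L_0-\tau+h]$ and a function $T_1\in L^2$ supported in $[\hat D,L_0+h]$ such that
\begin{align}
\chi Q+T=1,\qquad T=T_0+T_1.\label{bez}
\end{align}
Moreover, $s^nQ$ is a finite measure whose atom at $t=0$ has mass one.
\end{lema}
\begin{pf}
Since $\Theta(1/\rho)=1$, the quotient $W=(1-\Theta(\zeta))/(1-\rho\zeta)$ is a polynomial in $\zeta$. Its degree is at most $k-1$ and its constant term is one.

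The kernel $M_1=M/(1-\rho\zeta)$ is a causal $L^2_{\rm loc}$ function. So is its Volterra resolvent $M_2=(1-M_1)^{-1}-1$. By \eqref{chi}, the function $Q_0=(1-T_0)/\chi$ satisfies
\begin{align*}
s^nQ_0=W+WM_2.
\end{align*}
The right-hand side consists of atoms at $0,\tau,\ldots,(k-1)\tau$ and an $L^2_{\rm loc}$ function. Hence $Q_0$ is of class $H^n_{\rm loc}$ on $(L_0-\tau,\infty)$.

Take a smooth $\phi$ equal to $1$ on $(-\infty,h/2]$ and to $0$ on $[h,\infty)$. Set
\begin{align}
Q(t)=\phi(t-L_0+\tau)\cdot Q_0(t),\qquad T_1=\chi(Q_0-Q).\label{cut}
\end{align}
Then \eqref{bez} holds. The difference $Q_0-Q$ lies in $H^n_{\rm loc}(\mathbb R)$ and vanishes before $L_0-\tau\ge\hat D$. This proves the claim on $s^nQ$. It also shows that $T_1$ is in $L^2_{\rm loc}$ and vanishes before $\hat D$. Finally, $T_1=1-T_0-\chi Q$ vanishes after $L_0+h$.
\end{pf}

Since $m\tau\ge\hat D$, the measure $R=e^{s\hat D}T$ is supported in $[0,L_0+h-\hat D]$. The feedback will enforce $QU=-R\xi$ after a short transient.

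To start it from empty memory, split $R=R_{\rm I}+e^{-\tau s}R_{\rm II}$, where $R_{\rm I}$ is the restriction of $R$ to $[0,\tau)$. For $t\ge0$, let
\begin{align}
\eta_{\rm I}(t)=\int\xi(t-\theta)R_{\rm I}(d\theta),\qquad \eta_{\rm II}(t)=\xi(t-\tau).
\end{align}
By Lemma \ref{l:scalar}, these two signals and their $n$th derivatives are read from the current plant state. No measurement is differentiated.

Choose $\psi\in C_c^\infty(0,h)$ with $\int\psi\,dt=1$ and $\int t^j\psi\,dt=0$ for $1\le j<n$. Then $\psi_1=(1-\psi)/s^n$ is a function supported in $[0,h]$. For $\eta\in H^n_{\rm loc}[0,\infty)$, extend both $\eta$ and $\eta^{(n)}$ by zero and define
\begin{align}
\mathcal S\eta=\psi\eta+\psi_1\eta^{(n)}=\eta-\sum_{j<n}\eta^{(j)}(0)\,s^{n-1-j}\psi_1.\label{soft}
\end{align}
The first expression shows that $\mathcal S$ is an LTI filter of the pair $(\eta,\eta^{(n)})$, with output in $H^n_{\rm loc}(\mathbb R)$. The second shows that $\mathcal S\eta=\eta$ after time $h$. The control law is
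\begin{align}
QU=-\mathcal S\eta_{\rm I}-R_{\rm II}\,\mathcal S\eta_{\rm II}.\label{law}
\end{align}

\begin{remark}[Implementation]\label{r:impl}
Let $a$ be the monic Hurwitz polynomial from the proof of Lemma \ref{l:scalar}. By Lemma \ref{l:bez}, $aQ=1+Q_1$, where $Q_1$ is a compactly supported measure without an atom at zero. Thus \eqref{law} is equivalent to the recursion
\begin{align}
U=-Q_1U-a\,\mathcal S\eta_{\rm I}-R_{\rm II}\,a\,\mathcal S\eta_{\rm II}.\label{rec}
\end{align}
It involves finitely many point delays and integrals over finite windows. It is an LTI controller with $N=0$ and $K_0=R/(1-T)$. The closed loop is solved uniquely by steps of length $D$.
\end{remark}

\subsection{Stability Result of the Nominal Design}
\begin{thme}\label{t:nom}
Under Assumptions \ref{a1} and \ref{a2}, the controller \eqref{rec} has delay-robust settling time $L_0(\hat D)+2h$. For fixed $h$, the constants in (R) can be chosen uniformly for $\hat D$ in a compact subset of $(0,\infty)$.
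\end{thme}
\begin{pf}
\emph{Step 1: Closed-loop identities.} Put $\tilde\xi(t)=(\mathcal S\eta_{\rm II})(t+\tau)$. This function lies in $H^n_{\rm loc}(\mathbb R)$, vanishes before $-\tau$, and equals $\xi$ after $h-\tau$. Define
\begin{align*}
f_1=\chi\tilde\xi-u,\qquad f_2=QU+R\tilde\xi=R_{\rm I}\tilde\xi-\mathcal S\eta_{\rm I}.
\end{align*}
Both are supported in $[-\tau,h]$. On $[-\tau,0]$, they depend only on $\xi[0]$. On $[0,h]$, they depend only on $\tilde\xi-\xi$ and $\mathcal S\eta_{\rm I}-\eta_{\rm I}$, which \eqref{soft} expresses through $\xi[0]$. Hence
\begin{align}
\|f_1\|_{L^2(\mathbb R)}^2+\|f_2\|_{H^n(\mathbb R)}^2\le c\,\Omega(0).\label{fb}
\end{align}
Let $\epsilon=D-\hat D$. Substituting $u=e^{-sD}U+g_0$ and eliminating one unknown at a time gives
\begin{align}
P_\epsilon\tilde\xi&=Q(f_1+g_0)+e^{-sD}f_2,\qquad P_\epsilon U=\chi f_2-R(f_1+g_0),\label{cl}\\
P_\epsilon&=\chi Q+e^{-sD}R=1+T(e^{-\epsilon s}-1).\notag
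\end{align}

\emph{Step 2: Finite settling.} Let $\epsilon=0$, so that $P_\epsilon=1$, and put $t_1=\max\{t_0,h\}$. We add supports in \eqref{cl} and use $\hat D+\tau\le L_0$. This shows that $\tilde\xi$ vanishes after $t_1+L_0+h-\tau$, and that $U$ vanishes after $t_1+L_0+h-\hat D$. Therefore $\Omega(t)=0$ for $t\ge t_1+L_0+h$, which proves (F).

\emph{Step 3: A lower bound for $P_\epsilon$.} By the maximum principle, $\re\Theta<1/2$ on the closed unit disc. Equivalently, $|1-\Theta|>|\Theta|$ there. By compactness, there are $\lambda,\delta>0$ such that
\begin{align*}
|1-T_0(s)|-|T_0(s)|\ge2\delta\qquad\text{for }\re s\ge-\lambda.
\end{align*}
For $|\epsilon|\le\hat D/2$, the measure $P_\epsilon-1$ has uniformly bounded variation and is supported in $[\hat D/2,\infty)$. So $|P_\epsilon|\ge1/2$ for $\re s\ge\Lambda$, with $\Lambda$ independent of $\epsilon$.

In the strip $-\lambda\le\re s\le\Lambda$, we have
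\begin{align*}
|P_\epsilon|\ge|1-T_0|-|T_0|e^{-\epsilon\re s}-|T_1|\,(1+e^{-\epsilon\re s}).
\end{align*}
By the Riemann--Lebesgue lemma, $T_1(s)\to0$ uniformly in the strip as $|\im s|\to\infty$. Hence there is $\omega_0$ such that $|P_\epsilon|\ge\delta$ for $|\im s|\ge\omega_0$ and all small $\epsilon$. On the remaining rectangle, $P_\epsilon\to1$ uniformly as $\epsilon\to0$. Thus $1/P_\epsilon$ is bounded on $\re s\ge-\lambda$, uniformly for $|\epsilon|\le\epsilon_0$ with some $\epsilon_0>0$.

\emph{Step 4: Exponential stability.} Fix $t$. By causality, we may set $g_0=0$ after $t$. The right-hand sides in \eqref{cl} then have compact support and belong to $H^n$ and $L^2$, respectively. By Step 3 and the Paley--Wiener theorem, $1/P_\epsilon$ is a bounded operator on $L^2(e^{2\lambda\theta}d\theta)$. With \eqref{fb}, this gives
\begin{align*}
\int e^{2\lambda\theta}\Big(\sum_{j\le n}\tilde\xi^{(j)}(\theta)^2+U(\theta)^2\Big)d\theta\le c\Big(\Omega(0)+\int_0^te^{2\lambda\theta}g_0(\theta)^2d\theta\Big).
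\end{align*}
Moreover, $\Omega(t)\le c\|\xi[t]\|_{H^n}^2+D^{-1}\int_{t-D}^tU^2d\theta$. The difference $\xi[t]-\tilde\xi[t]$ is bounded by the initial state and vanishes for $t\ge h$. This proves \eqref{iss}.

Finally, let $\hat D$ range over a compact set. Then $m$ takes finitely many values, and we fix one $\Theta$ for each. By \eqref{cut}, $T_1$ depends continuously on $L_0$ in $L^2$, and the measures $s^jQ$, $j\le n$, have uniformly bounded variation. The Riemann--Lebesgue lemma is uniform on compact subsets of $L^2$ of a bounded interval. All the constants above are therefore uniform.
\end{pf}

\begin{remark}
An error added to the right-hand side of \eqref{rec} enters $f_2$ through the stable filter $1/a$. So the recursion hides no unstable mode. The theorem also applies to a plant without nominal delay, by placing the delay $\hat D$ inside the controller. If $C=0$, the ODE can be regarded as part of the controller. This covers the constant-coefficient plants of \cite{Auriol} with $1/2\le\rho<1$.
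\end{remark}

\section{Delay-Adaptive Controller}\label{sec:adaptive}
\subsection{Least-Squares Identifier}
Let $D$ be unknown, let $v$ be measured, and take $h<\min\{\tau,\underline D\}$. On $[0,h]$, apply the probing pulse $U_{\rm p}=\bar U\,\mathbf 1_{[0,h]}$ with $\bar U\ne0$. The first Fourier mode of the identifier of \cite{WD} uses the signals
\begin{align*}
I_s(t)=\int_0^1\sin(\pi x)v(x,t)dx,\qquad I_c(t)=\pi\int_0^t\!\!\int_0^1\cos(\pi x)v(x,\theta)\,dx\,d\theta,
\end{align*}
and returns
\begin{align}
\hat D=\int_0^hI_s(t)I_c(t)\,dt\Big/\int_0^hI_s(t)^2dt.\label{id}
\end{align}

\subsection{Certainty-Equivalence Control Law}
Design $Q$ and $R$ for $\hat D$, and start the filter $\mathcal S$ at time $h$. Let $\varphi$ be smooth, equal to $0$ for $t\le h$ and to $1$ for $t\ge2h$. The input is $U=U_{\rm p}+U_{\rm c}$, where $U_{\rm c}$ vanishes before $h$ and solves
\begin{align}
QU_{\rm c}=-\mathcal S\eta_{\rm I}-R_{\rm II}\,\mathcal S\eta_{\rm II}-\varphi\cdot(QU_{\rm p}).\label{alaw}
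\end{align}
The last term accounts for the pulse that is still in the actuator. It is a known $H^n$ function of compact support, so \eqref{alaw} is implemented as in Remark \ref{r:impl}.

\begin{thme}\label{t:ad}
Under Assumptions \ref{a1}--\ref{a3}, there are $\epsilon_0,\lambda,\Upsilon>0$ such that the following statements hold for every $D\in[\underline D,\overline D]$ and every initial plant state.
\begin{enumerate}
\item The identifier \eqref{id} returns $\hat D=D$. If $g_0\in L^2$ vanishes after $t_0\ge0$, then $\Omega(t)=0$ for $t\ge t_0+L_0(D)+3h$.
\item If \eqref{id} is replaced by any $\hat D\in[\underline D,\overline D]$ with $|\hat D-D|\le\epsilon_0$, then \eqref{iss} holds with $g=g_0$ and with $\Omega(0)+\bar U^2$ in place of $\Omega(0)$.
\end{enumerate}
\end{thme}
\begin{pf}
For $0<t\le h$, direct integration gives $I_s(t)=\bar U(1-\cos(\pi t/D))/\pi\ne0$ and $I_c(t)=DI_s(t)$. Hence $\hat D=D$.

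Since $h<D$, the plant receives no control before time $h$. So for $t\le h$ we have $\Omega(t)\le c(\Omega(0)+\bar U^2+\int_0^tg_0^2d\theta)$.

Now repeat Step 1 of the previous proof from time $h$, with $g_0$ restricted to $t>h$. The identities \eqref{cl} hold for the full input $U$. The only change is the additional term $(1-\varphi)\cdot(QU_{\rm p})$ in $f_2$. This term is supported in $[0,2h]$, and its $H^n$ norm is at most $c|\bar U|$. Step 2 with $t_1=\max\{t_0,2h\}$ proves part 1. Steps 3 and 4, with their uniform constants, prove part 2.
\end{pf}

\section{Main Result}\label{sec:main}
We now bound the settling time from below. In Lemmas \ref{l:min}, \ref{l:fir}, \ref{l:hf}, and \ref{l:avg}, an arbitrary LTI controller with $N\ge0$ sensors and delay-robust settling time $L$ at $\hat D$ is given.

\begin{lema}[Propagation bound]\label{l:min}
One has $L\ge\hat D+\tau$.
\end{lema}
\begin{pf}
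Take $D=\hat D$ and $g=0$, so that $u=0$ on $[0,\hat D]$. By Taylor's formula, the point terms $\xi^{(j)}(t)$ with $j<n$ in \eqref{neutral} can be moved to $t-\tau$, at the cost of changing $\gamma$ and $\gamma_j$. Since $\rho\ne0$, the equation can then be solved backward in time. Hence some initial state gives $\xi=1$ on $[\hat D-\tau,\hat D]$. For this state, $\xi[t]\ne0$ for $\hat D\le t<\hat D+\tau$, whatever the control.
\end{pf}

Write $\nu_j(\sigma)=\int e^{-\sigma x}\nu_j(dx)$, and let $\Delta_D(s)=1+\sum_jK_j(s)\nu_j(sD)$. This function tends to one uniformly as $\re s\to\infty$. By \eqref{lti}, the response from rest is $U=-\sum_jK_jg_j/\Delta_D$. Define $R_j=K_j/\Delta_{\hat D}$ and
\begin{align}
P(s,\sigma)&=1+\sum_{j=0}^NR_j(s)\big(\nu_j(s\hat D+\sigma)-\nu_j(s\hat D)\big),\label{P}\\
\bar T(s)&=-\partial_\sigma P(s,0)=\sum_{j=0}^NR_j(s)\int xe^{-s\hat Dx}\nu_j(dx).\label{Tbar}
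\end{align}
Thus $P(s,\epsilon s)=\Delta_{\hat D+\epsilon}(s)/\Delta_{\hat D}(s)$. For $N=0$, we have $\bar T=e^{-s\hat D}R_0$.

\begin{lema}[Closed-loop transfer functions]\label{l:fir}
The functions $R_j$ are entire, and
\begin{align}
|R_j(s)|\le c\max\{1,e^{-(L-\hat D)\re s}\},\qquad s\in\mathbb C.\label{Rb}
\end{align}
The function $\bar T$ equals one at every zero of $\chi$. There is $c_*\in(0,1]$ such that
\begin{align}
|P(s,\epsilon s)|\ge c_*\qquad\text{for }s\in\mathbb C_+,\ |\epsilon|\le\epsilon_0.\label{Pb}
\end{align}
\end{lema}
\begin{pf}
Start from rest with $D=\hat D$. Apply $t_0^{-1}\mathbf 1_{[0,t_0]}$ in one disturbance channel, and let $t_0\to0$. By (F), $R_j$ is a distribution supported in $[0,L-\hat D]$, so its transform is entire.

By (F) again, the impulse responses of $\xi$ have compact support. They are $(1-e^{-s\hat D}R_0)/\chi$ and $-e^{-s\hat D}R_j/\chi$ for $j\ge1$. At a zero of $\chi$, we therefore have $e^{-s\hat D}R_0=1$ and $R_j=0$ for $j\ge1$. This gives $\bar T=1$ there.

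Next, integrate \eqref{iss} in time and use $\int_0^\infty\|v[t]\|^2dt=\int_0^\infty U^2dt$. The $L^2$ gain from $g$ to $U$ is bounded uniformly for $|D-\hat D|\le\epsilon_0$. So the functions $K_j/\Delta_D$ extend to uniformly bounded holomorphic functions on $\re s>0$. The same then holds for
\begin{align*}
\frac1{P(s,\epsilon s)}=1-\sum_j\frac{K_j}{\Delta_D}\big(\nu_j(sD)-\nu_j(s\hat D)\big),\qquad D=\hat D+\epsilon,
\end{align*}
which proves \eqref{Pb}.

Taking $D=\hat D$ shows that $R_j$ is bounded on $\mathbb C_+$. On the left half-plane, $e^{(L-\hat D)s}R_j(s)$ grows at most polynomially, because of the support of $R_j$. It is bounded on the imaginary axis, so the Phragm\'en--Lindel\"of principle gives \eqref{Rb}.
\end{pf}

The next fact is a classical inequality of Hermite--Biehler type.

\begin{lema}[Slope of a zero-free function]\label{l:slope}
Let $F$ be entire, with $|F(\sigma)|\le c\max\{1,e^{-\re\sigma}\}$ and $\inf_{\mathbb C_+}|F|>0$. Then $\re(-F'(0)/F(0))\le1/2$.
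\end{lema}
\begin{pf}
The function $e^{-\sigma}\overline{F(-\bar\sigma)}/F(\sigma)$ is holomorphic and bounded on $\mathbb C_+$. Its modulus is one on the imaginary axis, hence at most one on $\mathbb C_+$. So $-x+\ln|F(-x)|-\ln|F(x)|\le0$ for $x>0$. Divide by $x$ and let $x\to0$.
\end{pf}

\begin{lema}[High-frequency constraint]\label{l:hf}
Every limit point $\bar t$ of $\bar T(i\omega)$ as $\omega\to+\infty$ satisfies
\begin{align}
-\frac{L}{2\hat D}\le\re\bar t\le\frac12-\frac{c_*}4.\label{two}
\end{align}
\end{lema}
\begin{pf}
Let $\omega_l\to\infty$ with $\bar T(i\omega_l)\to\bar t$. By \eqref{Rb} and Montel's theorem, a subsequence of $P(s+i\omega_l,\sigma)$ converges locally uniformly on $\mathbb C^2$ to an entire function $P_\infty$. It satisfies $P_\infty(s,0)=1$ and $\partial_\sigma P_\infty(0,0)=-\bar t$. Applying \eqref{Pb} at $s+i\omega_l$ with $\epsilon=\theta/\omega_l$ gives
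\begin{align}
|P_\infty(s,i\theta)|\ge c_*\qquad\text{for }s\in\mathbb C_+,\ \theta\in\mathbb R.\label{Pinf}
\end{align}

Consider the two families
\begin{align*}
F_b(\sigma)=P_\infty(b,\sigma),\qquad G_b(\sigma)=P_\infty(b+\sigma/L,\,-\hat D\sigma/L).
\end{align*}
In the second family, the argument $s\hat D+\sigma$ in \eqref{P} stays constant. The remaining exponential rates are $(L-\hat D)/L$ and $\hat D/L$, which add up to one. For complex $b$ with $\re b\ge-1$, \eqref{P} and \eqref{Rb} thus give
\begin{align}
|F_b(\sigma)-1|+|G_b(\sigma)-1|\le c\max\{1,e^{-\re\sigma}\}\sum_j\int e^{-\hat Dx\re b}|\nu_j|(dx).\label{FG}
\end{align}
By Cauchy's estimate in $b$, both families are continuous in $b\in[0,\infty)$ for the supremum norm on $\mathbb C_+$. They tend to one in this norm as $b\to\infty$, since the $\nu_j$ have no mass at zero. By \eqref{Pinf}, their moduli are at least $c_*$ on the imaginary axis.

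The set of $b\ge0$ with $\inf_{\mathbb C_+}|F_b|>0$ is therefore nonempty and open. For such $b$, the maximum principle for the bounded function $1/F_b$ gives $|F_b|\ge c_*$ on $\mathbb C_+$. So the set is also closed, and it contains $b=0$. The same argument applies to $G_b$.

Now apply Lemma \ref{l:slope} to $F_0-c_*/2$, whose value and derivative at zero are $1-c_*/2$ and $-\bar t$. This gives the upper bound in \eqref{two}. Applying it to $G_0$, with $G_0(0)=1$ and $G_0'(0)=\hat D\bar t/L$, gives the lower bound.
\end{pf}

\begin{lema}[Extraction of a feasible polynomial]\label{l:avg}
There is a real polynomial $\Theta$ of degree at most $\lfloor L/\tau\rfloor$ that satisfies \eqref{feas}, vanishes at zero, and has $\re\Theta\ge-L/(2\hat D)$ on the unit circle. If $N=0$, it is divisible by $\zeta^m$.
\end{lema}
\begin{pf}
The zeros of $1-\rho\zeta(s)$ are simple and have the form $s_l=s_0+2\pi il/\tau$. In \eqref{chi}, $M(s)\to0$ uniformly on vertical strips as $|\im s|\to\infty$. By Rouch\'e's theorem, $\chi$ has zeros $s_l+o(1)$ as $l\to\infty$.

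By \eqref{Tbar} and \eqref{Rb}, $|\bar T(s)|\le c\max\{1,e^{-L\re s}\}$. So $\bar T'$ is bounded on vertical strips, and Lemma \ref{l:fir} gives $\bar T(s_l)\to1$.

By Montel's theorem, a subsequence of the averages
\begin{align*}
\frac1r\sum_{l=1}^r\bar T(s+2\pi il/\tau),\qquad r\to\infty,
\end{align*}
converges locally uniformly. The limit has period $2\pi i/\tau$, so it equals $\Theta(\zeta(s))$ with $\Theta$ holomorphic on $\mathbb C\setminus\{0\}$. We have $\Theta(1/\rho)=1$. By Lemma \ref{l:hf}, $\re\Theta$ obeys the bounds \eqref{two} on the unit circle.

At infinity, $\Theta(\zeta)=O(|\zeta|^{L/\tau})$. Also, $\Theta(\zeta)\to0$ as $\zeta\to0$, because $\bar T(s)\to0$ uniformly as $\re s\to\infty$. Hence $\Theta$ is a polynomial of degree at most $\lfloor L/\tau\rfloor$ with $\Theta(0)=0$.

If $N=0$, then $|\bar T(s)|\le ce^{-\hat D\re s}$ on $\mathbb C_+$. So $\Theta(\zeta)=O(|\zeta|^{\hat D/\tau})$ at zero, and $\zeta^m$ divides $\Theta$.

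Finally, replacing $\Theta(\zeta)$ by $(\Theta(\zeta)+\overline{\Theta(\bar\zeta)})/2$ makes the coefficients real and preserves all these properties.
\end{pf}

We can now state the main theorem.

\begin{thme}\label{t:main}
Let Assumptions \ref{a1} and \ref{a2} hold, let $\hat D>0$, and let $m=\lceil\hat D/\tau\rceil$.
\begin{enumerate}
\item For LTI feedback from the plant,
\begin{align}
L^*=\max\{\hat D+\tau,\ \kappa(m,\rho)\,\tau\}.\label{main}
\end{align}
If $\hat D\le\tau$, then $\kappa(m,\rho)=\lfloor\pi/\arccos\rho\rfloor-1$. If $\rho^m<1/2$, then $L^*=\hat D+\tau$.
\item For LTI feedback with actuator sensors,
\begin{align}
\max\{\hat D+\tau,\ \kappa(1,\rho)\,\tau\}\le L_v^*\le L^*,\qquad
\Big(1+\frac{L_v^*}{\hat D}\Big)\big(\rho^{-L_v^*/\tau}-1\big)\ge2.\label{act}
\end{align}
In particular, $L_v^*=L^*$ if $\hat D\le\tau$.
\item As $\rho\uparrow1$ with $\tau$ and $\hat D$ fixed,
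\begin{align}
L^*\sim\pi\tau\sqrt{\frac{m}{2(1-\rho)}},\qquad \limsup\frac{L^*}{L_v^*}<2.
\end{align}
\end{enumerate}
\end{thme}
\begin{pf}
1) Theorem \ref{t:nom} with $h\to0$ gives $L^*\le L_0$. For any controller with $N=0$ and delay-robust settling time $L$, Lemma \ref{l:avg} shows that $\lfloor L/\tau\rfloor$ is feasible for $(m,\rho)$. Together with Lemma \ref{l:min}, this gives $L\ge L_0$.

The formula for $m=1$ follows from \eqref{kap}. If $\rho^m<1/2$, the polynomial $(\rho\zeta)^m$ shows that $\kappa(m,\rho)=m$, and $m\tau<\hat D+\tau$.

2) The first chain follows in the same way, since $\lfloor L/\tau\rfloor$ is feasible for $(1,\rho)$ for every $N$.

For the second inequality we use Szeg\H{o}'s theorem \cite{Szego}: if a polynomial $f$ of degree at most $k$ has $|\re f|\le S$ on the unit circle, then $|f'|\le kS$ there. Let $\Theta$ be given by Lemma \ref{l:avg}, and let $k=\lfloor L/\tau\rfloor$. After subtracting a real constant from $\Theta$, we may take $S=(1+L/\hat D)/4$. The maximum principle for $\Theta'(\zeta)/\zeta^{k-1}$ outside the unit disc gives $|\Theta'(x)|\le kSx^{k-1}$ for $x\ge1$. Hence
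\begin{align*}
\tfrac12<\Theta(1/\rho)-\Theta(1)\le S(\rho^{-k}-1)\le\tfrac14\big(1+L/\hat D\big)\big(\rho^{-L/\tau}-1\big).
\end{align*}
Now let $L$ decrease to $L_v^*$.

3) The equivalent of $L^*$ follows from \eqref{kap} and $\arccos(\rho^m)\sim\sqrt{2m(1-\rho)}$. The first chain in \eqref{act} then gives $\limsup L^*/L_v^*\le\sqrt m$, which is less than two for $m\le3$.

The same chain shows that $L_v^*\to\infty$ and $(1-\rho)L_v^*\to0$. The second inequality in \eqref{act} therefore gives $(L_v^*)^2\ge(2+o(1))\hat D\tau/(1-\rho)$. For $m\ge4$, using $\hat D>(m-1)\tau$, we obtain
\begin{align*}
\limsup\frac{L^*}{L_v^*}\le\frac\pi2\sqrt{\frac{m}{m-1}}\le\frac{\pi}{\sqrt3}<2.
\end{align*}
\end{pf}

\begin{remark}
Lemmas \ref{l:min}--\ref{l:avg} do not use $\rho<1$. By the maximum principle, \eqref{feas} has no solution for $\rho\ge1$. So the upper bound in Assumption \ref{a2} is necessary for LTI feedback, with or without actuator sensors. This agrees with the known obstruction in \cite{LRW,Auriol}.
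\end{remark}

\section{Examples}\label{sec:ex}
The values below are evaluations of \eqref{main} and Proposition \ref{prop}.

\subsection{Deep-Sea Construction Vessel}
The cable-payload model of \cite{WD} has $|pq|=1$, $q_1=q_2\approx0.340$, and $d_1=d_4\approx-0.0533$. Hence $\tau\approx5.88$ s and $\rho\approx0.731$, which is slightly above $1/\sqrt2$.

Since $\rho^2>1/2>\rho^3$, no $k\le2$ is feasible, while $(\rho\zeta)^k$ satisfies \eqref{feas} for every $k\ge3$. Thus $L^*=\max\{\hat D+\tau,3\tau\}$ for every delay. For the delay of $1$ s used in \cite{WD}, this gives $L^*\approx17.6$ s. The propagation bound alone is about $6.9$ s.

\subsection{An Unstable Plant with Strong Reflection}
The example of \cite{Auriol} has $q_1=q_2=d_2=d_3=1$, $d_1=d_4=0$, and $\rho=0.85$, so that $\tau=2$. We append a controllable scalar ODE with $C=0$. Since $\cos(\pi/5)<\rho<\cos(\pi/6)$ and $\rho^4>1/2>\rho^5$,
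\begin{align*}
L^*=\begin{cases}8,&0<\hat D\le2,\\ 10,&2<\hat D\le8,\\ \hat D+2,&\hat D>8.\end{cases}
\end{align*}
For $\hat D\le2$, one may take $\Theta=\tilde\Theta/\tilde\Theta(1/\rho)$, where
\begin{align*}
\tilde\Theta(\zeta)=\tfrac18\big(-2\sqrt3\,\zeta+\zeta^2+2\sqrt3\,\zeta^3+3\zeta^4\big).
\end{align*}
Indeed, $1-2\re\tilde\Theta=\frac18|\sqrt3+\zeta-\zeta^3-\sqrt3\,\zeta^4|^2$ on the unit circle, and $\tilde\Theta(1/\rho)\approx1.087>1$. The first coefficient is negative, so this controller reinforces the first reflection before it cancels the later ones.

The benefit of acting on several returns grows with $\rho$. For $\rho=0.99$ and $\hat D\le\tau$, the optimum is $21$ round trips. Waiting until a single cancellation is robust, that is, until $\rho^k<1/2$, takes $69$.

\section{Conclusion and Future Work}\label{sec:conclusion}
For the $2\times2$ hyperbolic PDE-ODE system with a controllable ODE and $0<\rho<1$, finite settling and robustness to small delay errors are compatible under LTI feedback. We have found the infimal settling time for feedback from the plant, bounded the benefit of actuator sensors, and approached the same time with an unknown delay.

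Several questions remain. For $\hat D>\tau$, the value of $L_v^*$ is in general only bracketed by \eqref{act}. The tolerance $\epsilon_0$ is positive but has not been optimized, and it may be small when $h$ is small or $\rho$ is near a threshold. Errors in the transport speeds or in the controller's own delays are not treated. The lower bounds make no claim about time-varying or nonlinear feedback.

\section{Appendix}
\subsection{Proof of Proposition \ref{prop}}
\emph{(a) The matrix criterion.} Consider cosine polynomials $a_0+2\sum_{j=1}^ka_j\cos j\theta$. The strictly positive ones form an open convex cone $\mathcal C$. Let $V$ be the subspace defined by
\begin{align*}
a_1=\cdots=a_{m-1}=0,\qquad a_0+\sum_{j=m}^ka_j\rho^{-j}=0.
\end{align*}
The substitution $\Theta_j=-a_j/a_0$ shows that $k$ is feasible exactly when $\mathcal C$ meets $V$.

By the separation theorem, $\mathcal C$ and $V$ are disjoint exactly when some nonzero functional $\mu_0a_0+2\sum_{j\ge1}\mu_ja_j$ is nonnegative on $\mathcal C$ and zero on $V$. Such a functional is positive on the open cone $\mathcal C$, so we may normalize $\mu_0=2$. It then vanishes on $V$ exactly when $\mu_j=\rho^{-j}$ for $m\le j\le k$.

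By the Fej\'er--Riesz theorem, the closure of $\mathcal C$ consists of the functions $|\sum_{j=0}^kx_je^{ij\theta}|^2$ with real $x_j$. On such a function, the functional equals $\sum_{j,l}\mu_{|j-l|}x_jx_l$. This proves part 1.

\emph{(b) The case $m=1$.} Let $J$ be the lower shift matrix of order $k+1$, and let $E=I-J/\rho$. The matrix with first row \eqref{toep} is
\begin{align*}
E^{-1}+E^{-\top}=E^{-\top}(E+E^\top)E^{-1}.
\end{align*}
The least eigenvalue of the tridiagonal matrix $E+E^\top$ is $2-2\rho^{-1}\cos(\pi/(k+2))$. So $k$ is feasible exactly when $\rho<\cos(\pi/(k+2))$.

\emph{(c) The case $k=\ell m$.} If $\rho^m<\cos(\pi/(\ell+2))$, then (b) provides a polynomial of degree at most $\ell$ for the pair $(1,\rho^m)$. Substituting $\zeta^m$ for $\zeta$ shows that $k$ is feasible for $(m,\rho)$.

Suppose instead that $\rho^m\ge\cos(\pi/(\ell+2))$. By (b), the Toeplitz matrix with first row $(2,\rho^{-m},\ldots,\rho^{-\ell m})$ is positive semidefinite. By the Carath\'eodory--Toeplitz theorem, these numbers are the Fourier coefficients of orders $0,\ldots,\ell$ of a positive measure on the circle. Lift this measure under $\zeta\mapsto\zeta^m$, sharing mass equally among the preimages. The lift has the same coefficients at the orders $0,m,\ldots,\ell m$, and zero coefficients at orders not divisible by $m$.

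Let $\varepsilon=\ln(1/\rho)$. Multiply the lift by the nonnegative function
\begin{align*}
\frac{\big|\sum_{j=0}^{m-1}\rho^je^{ij\theta}\big|^2}{\sum_{j=0}^{m-1}\rho^{2j}}=\sum_{|j|<m}\frac{\sinh(\varepsilon(m-|j|))}{\sinh(\varepsilon m)}e^{ij\theta}.
\end{align*}
The result is a positive measure whose coefficients at multiples of $m$ are unchanged. For $1\le l<\ell$ and $0<j<m$, its coefficient of order $lm+j$ is
\begin{align*}
e^{\varepsilon lm}\,\frac{\sinh(\varepsilon(m-j))+e^{\varepsilon m}\sinh(\varepsilon j)}{\sinh(\varepsilon m)}=e^{\varepsilon(lm+j)}=\rho^{-(lm+j)}.
\end{align*}
Its Toeplitz matrix of order $k+1$ is thus real, positive semidefinite, and of the form \eqref{toep}. Hence $k$ is infeasible.

\emph{(d) General $k$.} Let $\Theta$ satisfy \eqref{feas} for $(m,\rho)$, and let $\ell=\lceil k/m\rceil$. The polynomial $\Theta(\zeta^\ell)$ contains only powers between $\ell m\ge k$ and $\ell k$. So $\ell k$ is feasible for $(k,\rho^{1/\ell})$, and (c) gives \eqref{cos}.

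If $k\le2m$, then $\ell\in\{1,2\}$, and \eqref{cos} reads $\rho^k<1/2$ in both cases. Under this inequality, $(\rho\zeta)^k$ satisfies \eqref{feas}. \hfill$\square$

\subsection{An Explicit Polynomial}
Let $m=1$, $\vartheta=\pi/(k+2)$, and $\rho<\cos\vartheta$. Define
\begin{align*}
x_j=\rho\sin((j+1)\vartheta)-\sin(j\vartheta)\quad(0\le j\le k),\qquad
\tilde\Theta(\zeta)=-\frac1{|x|^2}\sum_{j=1}^k\zeta^j\sum_{l=0}^{k-j}x_lx_{l+j}.
\end{align*}
On the unit circle, $1-2\re\tilde\Theta=|\sum_jx_j\zeta^j|^2/|x|^2\ge0$. Moreover, $x=\rho Ey$, where $y_j=\sin((j+1)\vartheta)$ is the eigenvector for the least eigenvalue in (b). Hence
\begin{align*}
2|x|^2\big(1-\tilde\Theta(1/\rho)\big)=x^\top(E^{-1}+E^{-\top})x=2\rho(\rho-\cos\vartheta)|y|^2<0.
\end{align*}
So $\Theta=\tilde\Theta/\tilde\Theta(1/\rho)$ satisfies \eqref{feas}. For $k=\ell m$, use the same formula with $(\ell,\rho^m,\zeta^m)$ in place of $(k,\rho,\zeta)$.

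\end{document}
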